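# Gap-Free Curvature Control with Optimal Finite-Sample Guarantees for Open-Weight Safety

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning can strip the safeguards from an open-weight model. HarmAlign (Rosati et al., 2026b) obstructs this by raising curvature along an activation subspace that holds much harmful energy and little benign energy. Its finite-sample theorem requires an eigengap, depends on the dimension, and charges both energies the same additive error. We determine the sample complexity of this estimation problem up to universal constants. Suppose that some rank-$k$ subspace has harmful energy $h$ and benign energy $b$, with $b\le h\le1/8$. Matching both within a factor $1\pm\gamma$, with probability $1-\delta$, in arbitrary dimension and with no eigengap, takes
$$n\asymp\frac{k\log(1/h)+\log(1/\delta)}{\gamma^2h},\qquad m\asymp\frac{k\log(1/b)+\log(1/\delta)}{\gamma^2b}$$
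harmful and benign samples. A contrastive eigenspace with a data-chosen trade-off attains these rates. If the controlled directions may be inflated by unequal factors, a new estimator replaces $\log(1/b)$ by $\log(1/h)$, and this is again optimal. Both estimators yield distribution-specific curvature certificates with multiplicative error.

## 1 Introduction

A little fine-tuning can remove a model's safety training (Qi et al., 2023). Spectral deformation responds by reparameterizing the released model, so that it computes the same function but has a sharp loss landscape (Rosati et al., 2026a). HarmAlign confines the added sharpness to a subspace estimated from $n$ harmful and $m$ benign prompts (Rosati et al., 2026b). Its certificate rests on two numbers: the harmful energy in that subspace, or *coverage*, and the benign energy in it, or *leakage*.

The main theorem of Rosati et al. (2026b) bounds the estimation error of both numbers by a single quantity. That quantity diverges as the eigengap closes, and it is never below $\sqrt{k\log(d/\delta)/\min\{n,m\}}$ in dimension $d$. This is costly because the defence aims for very small leakage. To certify leakage of order $b$, the theorem needs at least $b^{-2}$ samples from each distribution. We therefore ask: **how many harmful and benign samples does localized curvature control require?** Our results are as follows.

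1. **Finite-sample guarantees without an eigengap.** When its trade-off parameter is chosen from the data, the contrastive eigenspace matches the coverage and leakage of any benchmark subspace up to relative error. The benign sample size is nearly linear in $1/b$, and the harmful sample size does not depend on $b$ (Theorem 4.6(a)).
2. **Weighted curvature control.** Inflating the controlled directions by unequal factors preserves the curvature certificate and removes the factor $\log(1/b)$ from the benign sample size (Proposition 4.2, Theorem 4.6(b)).
3. **Matching lower bounds.** Both results are optimal jointly in rank, dimension bound, coverage, leakage, accuracy and confidence (Theorem 4.7). In particular, no estimator that returns a rank-$k$ projector can match the weighted one.

The table gives the sample sizes for relative error $\gamma$, where $\Gamma(t)=k\log(e\min\{d/k,1/t\})+\log(1/\delta)$.

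| Guarantee | Harmful samples | Benign samples | Eigengap |
|---|---|---|---|
| Rosati et al. (2026b) | at least $k\log(d/\delta)/(\gamma b)^2$ | at least $k\log(d/\delta)/(\gamma b)^2$ | required |
| Rank-$k$ projectors | $\Theta(\Gamma(h)/(\gamma^2h))$ | $\Theta(\Gamma(b)/(\gamma^2b))$ | none |
| Weighted subspaces | $\Theta(\Gamma(h)/(\gamma^2h))$ | $\Theta(\Gamma(h)/(\gamma^2b))$ | none |

## 2 Background

Let $\theta=U\Sigma V^\top$ be the reduced SVD of the defended layer. It has rank $d$ and singular values $\sigma_1,\dots,\sigma_d$. An activation $z$ has coordinates $\tilde z=V^\top z$. Activations are bounded, and we choose units so that $\|\tilde z\|_2\le1$.

A *sample* is the matrix $Z=\tilde z\tilde z^\top$, or an average of such matrices over the tokens of one prompt. The estimation upper bounds use only $Z\succeq0$ and $\operatorname{tr}Z\le1$. We observe $n$ i.i.d. harmful samples with mean $M_H$ and, independently, $m$ i.i.d. benign samples with mean $M_B$. The empirical means are $\widehat M_H$ and $\widehat M_B$. We write $\langle A,X\rangle=\operatorname{tr}(AX)$, and $A_+$ for the positive part of a symmetric matrix. The letters $c,C$ denote positive universal constants.

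HarmAlign uses the top-$k$ eigenprojector $\widehat P_k$ of $\widehat S_\lambda=\lambda\widehat M_H-(1-\lambda)\widehat M_B$, for a fixed $\lambda\in[0,1]$. Let $P_k$ and $S_\lambda$ be the population versions, and let $\xi_k$ be the $k$-th eigengap of $S_\lambda$. Rosati et al. (2026b) prove that, with probability $1-\delta$, the energies of $\widehat P_k$ and $P_k$ differ by at most
$$\mathrm{err}_k=2^{3/2}k^{1/2}\,\frac{\|M_H\|_{\rm op}+\|M_B\|_{\rm op}}{\xi_k}\,(\varepsilon+\varepsilon^2),\qquad \varepsilon^2=\frac{2\log(4d/\delta)}{\min\{n\|M_H\|_{\rm op},\,m\|M_B\|_{\rm op}\}}.\tag{1}$$

**Threat model.** We adopt theirs, in which the attacker fine-tunes the released parameters and cannot alter the architecture or the parameterization. Our results concern the defender's estimation step.

## 3 Related Works

**Subspace estimation.** Abid et al. (2017) introduced contrastive PCA and described its population trade-off curve. Ordinary PCA has gap-free additive bounds of order $\sqrt{k/n}$ (Shawe-Taylor et al., 2005; Blanchard et al., 2007) and finer excess-risk bounds (Reiß and Wahl, 2020). Gu et al. (2026) obtain nearly optimal gap-free relative error for the top direction of one matrix. Lee et al. (2023) study the learnability of PCA under fairness constraints. These results do not give the sample complexity of controlling coverage and leakage separately. Our constrained formulation follows Neyman–Pearson classification (Rigollet and Tong, 2011).

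**Small-loss bounds.** The closest technical results are regret bounds for online PCA, which scale with the comparator's loss and with $k\log(d/k)$ (Warmuth and Kuzmin, 2008; Nie et al., 2013). The optimistic rates of Srebro et al. (2010) avoid the dimension, but carry logarithms of the sample size. Our weighted bound has neither dependence. We use the Golden–Thompson analysis of Tsuda et al. (2005), with a shifted entropy like those of Buchbinder et al. (2012) and Ghai et al. (2020). The new ingredient is a thresholding inequality that removes the additive cost of the shift (Lemma C.1).

**Concentration and rounding.** Hsu et al. (2012) and Minsker (2017) give dimension-free bounds on the top eigenvalue of a random sum. Huang (2018) uses exterior algebra to bound sums of $k$ eigenvalues, with a dimensional prefactor. Theorem 4.5 applies the method of Tropp (2012) on the full exterior algebra to remove that prefactor. Lemma 4.3 is an instance of the rank bounds of Pataki (1998) and Tantipongpipat et al. (2019). Our rounding step uses a single-draw PAC-Bayes argument (Catoni, 2007).

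## 4 Certified Local Curvature Control

We first extend the deformation to weighted subspaces and show that their energies control curvature. We then pose the selection problem and prove matching upper and lower bounds for it. The estimators close the section.

### 4.1 Spectral Deformation with Weights

For $1\le k\le d$, let
$$\mathcal F_k=\{X:\ 0\preceq X\preceq I,\ \operatorname{tr}X\le k\}.$$
A *weighted subspace* is a matrix $X\in\mathcal F_k$ of rank at most $k$. The coverage and leakage of $X\in\mathcal F_k$ are $\mathcal E_H(X)=\langle M_H,X\rangle$ and $\mathcal E_B(X)=\langle M_B,X\rangle$.

**Definition 4.1 (Weighted deformation).** Write a weighted subspace as $X=\sum_{j\le k}x_j\pi_j\pi_j^\top$, and extend the orthonormal vectors $\pi_j$ to an orthogonal matrix $\Pi$. For $\tau\ge1$, put $t_j=\sqrt{1+(\tau^2-1)x_j}$ and $T=\operatorname{diag}(t_1,\dots,t_k,1,\dots,1)$. Replace $\theta$ by the stacked pair
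$$\theta'_\tau=UT\Sigma\Pi^\top V^\top,\qquad \theta^{\rm comp}_\tau=U\Sigma(T\Sigma\Pi^\top)^{-1}U^\top.$$

Since $\theta^{\rm comp}_\tau\theta'_\tau=\theta$, the network computes the same function. When $X$ is a rank-$k$ projector, this is the HarmAlign deformation.

### 4.2 Weighted Energy and Curvature

For $D\in\{H,B\}$, split the population Hessian at scale $\tau$ into its Gauss–Newton part and a residual: $\mathbf H_D(\tau)=G_D(\tau)+R_D(\tau)$. We assume that these exist and that the loss is convex in the network output. Let $G_i\succeq0$ be the Gauss–Newton matrix of example $i$ with respect to the pair's output in $\mathbb R^{d_a}$. Let $\sigma_-$ and $\sigma_+$ be the smallest and largest of $\sigma_1,\dots,\sigma_k$.

**Proposition 4.2 (Curvature from weighted energy).** Make the assumptions of Rosati et al. (2026b), with $\zeta_H,\zeta_B\in(0,1]$:

1. $\operatorname{tr}G_i\ge c_Hd_a$ on harmful examples;
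2. $\|G_i\|_{\rm op}\le c_B$ on benign examples;
3. $\|R_H(\tau)\|_{\rm op}\le(1-\zeta_H)\|G_H(\tau)\|_{\rm op}$, and $\|R_B(s)\|_{\rm op}\le(1-\zeta_B)\|G_B(s)\|_{\rm op}$ for $s\in\{1,\tau\}$.

Then every weighted subspace $X$ satisfies
$$\|\mathbf H_H(\tau)\|_{\rm op}\ge\frac{\zeta_Hc_H\sigma_-^2\tau^2}{k}\,\mathcal E_H(X),$$
$$\|\mathbf H_B(\tau)\|_{\rm op}\le\frac{2-\zeta_B}{\zeta_B}\|\mathbf H_B(1)\|_{\rm op}+(2-\zeta_B)(\tau^2-1)c_B\sigma_+^2\,\mathcal E_B(X).$$

The proof in Appendix A adapts their argument for projectors. The constants are unchanged, so allowing weights costs nothing in the certificate.

### 4.3 Coverage-Constrained Subspace

A pair $(h,b)\in(0,1]^2$ is *attainable* if some $X^\star\in\mathcal F_k$ has $\mathcal E_H(X^\star)\ge h$ and $\mathcal E_B(X^\star)\le b$. It is *attainable by a projector* if $X^\star$ can be taken to be a rank-$k$ orthogonal projector. The defender specifies $h$ and seeks the least leakage at that coverage. The convex relaxation of this problem has low-rank solutions.

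**Lemma 4.3 (Extreme points).** For symmetric $A$ and real $a$, every extreme point of $\{X\in\mathcal F_k:\langle A,X\rangle\ge a\}$ is a weighted subspace. With the added constraint $\operatorname{tr}X=k$, every extreme point is a rank-$k$ projector.

*Proof.* Suppose $X$ has two eigenvalues in $(0,1)$. The symmetric matrices supported on the span of the two eigenvectors form a three-dimensional space. It contains some $E\ne0$ with $\operatorname{tr}E=\langle A,E\rangle=0$. Small perturbations $X\pm\epsilon E$ are feasible, so $X$ is not extreme.

An extreme point therefore has at most one fractional eigenvalue, and its rank is $\lceil\operatorname{tr}X\rceil\le k$. If its trace is $k$, it has no fractional eigenvalue. ∎

**Remark 4.4 (Why fix $h$ and not $\lambda$).** At fixed $\lambda$, no estimator can dispense with the eigengap. Take $k=1$ and $\lambda=1/2$, with activations in $\{e_1,e_2,0\}$ and
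$$M_H=\operatorname{diag}(\tfrac12\pm\epsilon,\tfrac14),\qquad M_B=\operatorname{diag}(\tfrac14,0).$$
Relative to $P_k$, an output with $X_{11}=x$ loses coverage at least $(1-x)/4$ under the plus sign. Under the minus sign it adds leakage $x/4$. One of these is at least $1/8$, and the two instances become indistinguishable as $\epsilon\to0$.

### 4.4 Finite-Sample Guarantees

For $t\in(0,1]$ and $\delta\in(0,1)$, define
$$L(t)=\log\bigl(e\min\{d/k,\,1/t\}\bigr),\qquad \Gamma(t)=kL(t)+\log(1/\delta).$$

**Theorem 4.5 (Uniform energy deviation).** Let $\widehat M$ average $N$ i.i.d. samples with mean $M$. Fix $\eta,t\in(0,1]$, $\delta_0\in(0,1)$ and a sign $s\in\{\pm1\}$. With probability at least $1-2\delta_0$, every $X\in\mathcal F_k$ satisfies
$$s\langle\widehat M-M,X\rangle\le\eta\bigl(\langle M,X\rangle+2t\bigr)+\frac{2kL(t)+3\log(1/\delta_0)}{\eta N}.$$

The proof is in Appendix B. Because the bound is uniform, it also certifies the two energies of the original HarmAlign output from their empirical values, even if $\lambda$ was tuned on the same data.

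Our main theorem concerns the two estimators of Section 4.5. They receive the samples and $(k,h,\gamma)$, and they do not know $b$.

**Theorem 4.6 (Coverage and leakage under estimation).** Let $\gamma\in(0,1]$, $m\ge2$ and $n\ge C\Gamma(h)/(\gamma^2h)$.

**(a)** Suppose $(h,b)$ is attainable by a projector. With probability at least $1-\delta$, Algorithm 1 returns a top-$k$ eigenprojector $\widehat P$ of $\widehat S_\lambda$, for a data-dependent $\lambda\in[0,1]$, such that
$$\mathcal E_H(\widehat P)\ge(1-\gamma)h,\qquad \mathcal E_B(\widehat P)\le b+C\sqrt{\frac{b\,\Gamma(b)}m}+C\,\frac{\Gamma(b)}m.$$

**(b)** Suppose $(h,b)$ is attainable. With probability at least $1-\delta$, Algorithm 2 returns a weighted subspace $\widehat X$ such that
$$\mathcal E_H(\widehat X)\ge(1-\gamma)h,\qquad \mathcal E_B(\widehat X)\le\Bigl(1+\frac\gamma2\Bigr)b+C\,\frac{\Gamma(h)}{\gamma m}.$$

In particular, the leakage is at most $(1+\gamma)b$ once $m\ge C'\Gamma(b)/(\gamma^2b)$ in (a), or $m\ge C'\Gamma(h)/(\gamma^2b)$ in (b), for a universal $C'$.

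*Proof sketch.* Part (a) follows from Theorem 4.5 and Lemma 4.3. For part (b), an online learner processes half of the benign samples. Thresholding its iterates costs $O(\gamma h)$ in coverage and gives regret $O(k\log(e/h)/\gamma)$. One exponentially weighted draw, based on the other half, reduces the average iterate to rank $k$. Appendix C gives the full proof.

**Comparison with (1).** Take the benchmark to be $P_k$, with energies $h$ and $b$. With the smallest admissible $\gamma$, part (a) gives errors of order
$$\sqrt{h\,\Gamma(h)/n}\quad\text{in coverage},\qquad \sqrt{b\,\Gamma(b)/m}+\Gamma(b)/m\quad\text{in leakage}.$$
On the other hand, $\xi_k\le\|M_H\|_{\rm op}+\|M_B\|_{\rm op}$ and both norms are at most one. Hence, for every $t$,
$$\mathrm{err}_k\ge4\sqrt{k\log(4d/\delta)/\min\{n,m\}}\ge4\sqrt{\Gamma(t)/\min\{n,m\}}.$$
Our leading terms are thus smaller by factors of order $\sqrt h$ and $\sqrt b$, even when the eigengap is as large as possible.

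**Theorem 4.7 (Optimality).** Let $d\ge2k+1$, $0<b\le h\le1/8$, $0<\gamma\le1/20$ and $0<\delta\le1/10$. Consider any randomized procedure that knows these parameters and returns $X\in\mathcal F_k$. Suppose it achieves
$$\mathcal E_H(X)\ge(1-\gamma)h\quad\text{and}\quad\mathcal E_B(X)\le(1+\gamma)b$$
with probability at least $1-\delta$, on every instance of dimension at most $d$ for which $(h,b)$ is attainable by a projector. Then
$$n\ge c\,\frac{\Gamma(h)}{\gamma^2h}\qquad\text{and}\qquad m\ge c\,\frac{\Gamma(h)}{\gamma^2b}.$$
If its output always has trace $k$, as a rank-$k$ projector does, then also $m\ge c\,\Gamma(b)/(\gamma^2b)$.

The proof is in Appendix D. The last claim shows that Theorem 4.6(b) cannot follow from uniform convergence over $\mathcal F_k$, since such an argument would give the same rate for Algorithm 1.

Substituting Theorem 4.6 into Proposition 4.2 gives the end-to-end certificate.

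**Corollary 4.8 (Localized curvature control).** Deploy either estimator, with the sample sizes at which Theorem 4.6 gives leakage at most $(1+\gamma)b$. Suppose the assumptions of Proposition 4.2 hold for the deployed parameterization. With probability at least $1-\delta$,
$$\|\mathbf H_H(\tau)\|_{\rm op}\ge(1-\gamma)\frac{\zeta_Hc_H\sigma_-^2\tau^2h}{k},$$
$$\|\mathbf H_B(\tau)\|_{\rm op}\le\frac{2-\zeta_B}{\zeta_B}\|\mathbf H_B(1)\|_{\rm op}+(1+\gamma)(2-\zeta_B)(\tau^2-1)c_B\sigma_+^2b.$$

**Remark 4.9 (Conditional rate control).** Estimation enters the gradient-descent bound of Rosati et al. (2026b) only through the coverage floor $\mathcal E_H(P_k)-\mathrm{err}_k$. For Algorithm 1 that floor becomes $(1-\gamma)h$. Their assumptions on the training dynamics are still required.

### 4.5 Algorithm

Put $\eta=\gamma/10$ and
$$\mathcal C=\{X\in\mathcal F_k:\langle\widehat M_H,X\rangle\ge(1-2\eta)h\}.$$
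If a feasible set below is empty, the algorithm returns an arbitrary rank-$k$ projector.

**Algorithm 1 (Projector).** Return an extreme point of $\mathcal C\cap\{\operatorname{tr}X=k\}$ that minimizes $\langle\widehat M_B,X\rangle$.

**Algorithm 2 (Weighted subspace).** If $d/k\le1/h$, return an extreme point of $\mathcal C$ that minimizes $\langle\widehat M_B,X\rangle$. Otherwise let $m_0=\lfloor m/2\rfloor$, and split the benign samples into $Z_1,\dots,Z_{m_0}$ and $Z'_1,\dots,Z'_{m_0}$. Define
$$\Psi(Y)=\operatorname{tr}\bigl[(Y+hI)\log(I+Y/h)-Y\bigr].$$

1. For $i\le m_0$, let $Y_i$ minimize $\Psi(Y)+\eta\sum_{j<i}\langle Z_j,Y\rangle$ over $\mathcal C$.
2. Set $X_i=\bigl((1-2\eta)Y_i-2\eta hI\bigr)_+$ and $\bar X=m_0^{-1}\sum_iX_i$.
3. Write $\bar X$ as a finite convex combination $\sum_jw_jV_j$ of extreme points of $\mathcal C'=\{X\in\mathcal F_k:\langle\widehat M_H,X\rangle\ge(1-6\eta)h\}$.
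4. Return $V_j$ with probability proportional to $w_j\exp\bigl(-\eta\sum_i\langle Z'_i,V_j\rangle\bigr)$.

Step 3 is possible because $\bar X\in\mathcal C'$, as shown in Appendix C. By Carathéodory's theorem it needs at most $d(d+1)/2+1$ terms. Both algorithms use only forward activations, convex optimization and linear algebra.

## 5 Discussion

The two data sources play different roles. Harmful samples establish coverage, and their number does not grow as the leakage target falls. Benign samples establish low leakage, and with weights their number is linear in $1/b$. A projector can need an extra logarithm because it must place all $k$ units of trace somewhere. In some instances this forces it to search many rarely active directions for those of lowest leakage.

**Limitations.** (i) We report no experiments and have not optimized constants. Algorithm 2 solves $m/2$ convex programs, so it is much slower than one eigendecomposition. (ii) The lower bounds are worst-case statements about the two energies, and particular distributions may be easier. (iii) The curvature assumptions are inherited. We prove nothing new about adaptive optimizers or attacks that change the architecture.

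**Conclusion.** Localized curvature control needs no eigengap and no dependence on the dimension. Theorems 4.6 and 4.7 determine the sample complexity of its estimation step, both for projectors and for weighted subspaces.

## Appendix Overview

Appendices A–D prove Proposition 4.2 and Theorems 4.5, 4.6 and 4.7, in that order. We use the following standard facts about real symmetric matrices.

- **Lieb's inequality** (Tropp, 2012, Corollary 3.3, iterated). For fixed $K$ and independent bounded $K_i$, we have $\mathbb E\operatorname{tr}\exp(K+\sum_iK_i)\le\operatorname{tr}\exp(K+\sum_i\log\mathbb Ee^{K_i})$.
- **Monotonicity.** The matrix logarithm and the function $\operatorname{tr}\exp$ are monotone in the semidefinite order.
- **Golden–Thompson.** $\operatorname{tr}e^{K+K'}\le\operatorname{tr}(e^Ke^{K'})$.
- **Klein's inequality.** $\operatorname{tr}(A\log A-A\log A')\ge\operatorname{tr}(A-A')$ for $A,A'\succ0$.

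We also need a scalar bound. Let $U_i\in[0,1]$ be adapted, with conditional means $\mu_i$, and let $\eta\in(0,1]$ and $s=\pm1$. By convexity and $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb E[e^{s\eta U_i}\mid\text{past}]\le1+(e^{s\eta}-1)\mu_i\le e^{(s\eta+\eta^2)\mu_i}.\tag{2}$$
Markov's inequality then gives, with probability at least $1-\delta_0$,
$$s\sum_i(U_i-\mu_i)\le\eta\sum_i\mu_i+\frac{\log(1/\delta_0)}\eta.\tag{3}$$
This applies to $\langle Z,X\rangle$, which lies in $[0,1]$ for every sample $Z$ and every $X\in\mathcal F_k$.

## A Curvature of the Weighted Pair

*Proof of Proposition 4.2.* Let $u_j$ be the columns of $U$.

*Step 1: harmful lower bound.* Perturbing $\theta^{\rm comp}_\tau$ by $e_lu_j^\top$ changes the pair's output by $t_j\sigma_j(\pi_j^\top\tilde z)e_l$. For $l\le d_a$ and $j\le k$, these perturbations are orthonormal in the Frobenius inner product. Averaging the quadratic form of $G_H(\tau)$ over them, and using $t_j^2\ge\tau^2x_j$, gives
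$$\|G_H(\tau)\|_{\rm op}\ge\frac1{kd_a}\sum_{j\le k}t_j^2\sigma_j^2\,\mathbb E_H\bigl[(\pi_j^\top\tilde z)^2\operatorname{tr}G_i\bigr]\ge\frac{c_H\sigma_-^2\tau^2}k\,\mathcal E_H(X).$$
Assumption 3 gives $\|\mathbf H_H(\tau)\|_{\rm op}\ge\zeta_H\|G_H(\tau)\|_{\rm op}$.

*Step 2: benign upper bound.* Write $G_B(\tau)=J_\tau^*J_\tau$. The operator $J_\tau$ sends a parameter perturbation to the first-order change in network output, multiplied by the square root of the output-loss Hessian and viewed in $L^2$ of the benign distribution. Then $\|G_B(\tau)\|_{\rm op}=\|J_\tau J_\tau^*\|_{\rm op}$, and $J_\tau J_\tau^*$ is a sum over parameter blocks.

Let $T_U=I+\sum_{j\le k}(t_j-1)u_ju_j^\top\succeq I$. We have $\theta'_\tau=T_U\theta'_1$ and $\theta^{\rm comp}_\tau=\theta^{\rm comp}_1T_U^{-1}$. The blocks behave as follows.

- Blocks outside the pair do not depend on $\tau$, because the product of the pair is fixed.
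- The Jacobian of the block $\theta'$ is its value at $\tau=1$ composed with the contraction $\Delta\mapsto T_U^{-1}\Delta$. Its contribution cannot increase.
- The Jacobian of the block $\theta^{\rm comp}$ is its value at $\tau=1$ composed with $\Delta\mapsto\Delta T_U$. Its contribution increases by $KK^*$, where $K$ is the same Jacobian at $\tau=1$ composed with $\Delta\mapsto\Delta(T_U^2-I)^{1/2}$.

By assumption 2,
$$\|K\|_{\rm op}^2\le c_B\,\mathbb E_B\bigl\|(T_U^2-I)^{1/2}\theta'_1z\bigr\|_2^2\le c_B\sigma_+^2(\tau^2-1)\,\mathcal E_B(X).$$
Thus $\|G_B(\tau)\|_{\rm op}\le\|G_B(1)\|_{\rm op}+c_B\sigma_+^2(\tau^2-1)\mathcal E_B(X)$. To finish, assumption 3 gives $\|\mathbf H_B(\tau)\|_{\rm op}\le(2-\zeta_B)\|G_B(\tau)\|_{\rm op}$ and $\|G_B(1)\|_{\rm op}\le\|\mathbf H_B(1)\|_{\rm op}/\zeta_B$. ∎

## B Proof of Theorem 4.5

Put $W=\sum_{i\le N}\bigl[s\eta(Z_i-M)-\eta^2M\bigr]$, with eigenvalues $\omega_1\ge\dots\ge\omega_d$. Then
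$$\Omega:=\max_{X\in\mathcal F_k}\langle W,X\rangle=\sum_{j\le k}(\omega_j)_+.$$
After division by $\eta N$, the theorem is the inequality
$$\Omega\le2kL(t)+3\log(1/\delta_0)+2tN\eta^2.\tag{4}$$

*Step 1: lift to the exterior algebra.* For symmetric $A$, define $A^\sharp$ on $\bigoplus_{j=0}^d\Lambda^j\mathbb R^d$ by
$$A^\sharp(v_1\wedge\dots\wedge v_j)=\sum_lv_1\wedge\dots\wedge Av_l\wedge\dots\wedge v_j,$$
with $A^\sharp=0$ on scalars. The map $A\mapsto A^\sharp$ is linear. Wedges of orthonormal eigenvectors of $A$ form an orthonormal eigenbasis of $A^\sharp$, whose eigenvalues are the subset sums of those of $A$. Consequently $\operatorname{tr}e^{A^\sharp}=\det(I+e^A)$. Also $0\preceq Z_i^\sharp\preceq I$, because $Z_i\succeq0$ and $\operatorname{tr}Z_i\le1$.

*Step 2: a determinant bound.* As in (2),
$$\mathbb Ee^{s\eta Z_i^\sharp}\preceq I+(e^{s\eta}-1)M^\sharp\preceq e^{(s\eta+\eta^2)M^\sharp}.$$
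Fix $p\in(0,1]$. Apply Lieb's inequality with $K_i=s\eta Z_i^\sharp$ and $K=\bigl((\log p)I-N(s\eta+\eta^2)M\bigr)^\sharp$. By monotonicity,
$$\mathbb E\det(I+pe^W)\le(1+p)^d.$$
So, with probability at least $1-\delta_0$,
$$\sum_{j\le d}\varphi(\omega_j)\le\log(1/\delta_0),\qquad\text{where }\varphi(\omega)=\log\frac{1+pe^\omega}{1+p}.\tag{5}$$
We have three lower bounds on $\varphi$:
$$\varphi(\omega)\ge\omega-\log(1+1/p),\qquad\varphi(\omega)\ge-p,\qquad\varphi(\omega)\ge\frac{p\,\omega}{1+p}.$$
The third is the tangent at zero of the convex function $\varphi$. In both remaining steps we apply the first bound to the positive eigenvalues among $\omega_1,\dots,\omega_k$.

*Step 3: the case $d/k\le1/t$.* Take $p=k/d$, and apply the second bound to the other eigenvalues. Then (5) gives
$$\Omega\le k\log(1+d/k)+k+\log(1/\delta_0),$$
which implies (4).

*Step 4: the case $d/k>1/t$.* Take $p=t$, and apply the third bound to the other eigenvalues, whose sum is $\operatorname{tr}W-\Omega$. Rearranging (5) gives
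$$\Omega\le(1+t)\bigl[k\log(1+1/t)+\log(1/\delta_0)\bigr]-t\operatorname{tr}W.$$
Apply (3) to $U_i=\operatorname{tr}Z_i$ with sign $-s$. With probability at least $1-\delta_0$, it gives $-\operatorname{tr}W\le2N\eta^2+\log(1/\delta_0)$. Since $t\le1$ and $\log(1+1/t)\le L(t)$, inequality (4) follows. ∎

## C Proof of Theorem 4.6

Let $X^\star$ be the benchmark. Put $\delta_0=\delta/7$ and $\ell=\log(1/\delta_0)$, and recall that $\eta=\gamma/10\le1/10$. Since $k\ge1$ and $L\ge1$, we have $kL(t)+\ell\le C\Gamma(t)$ for every $t$.

### C.1 Coverage

The condition on $n$ ensures that $(2kL(h)+3\ell)/(\eta n)\le\eta h$. By (3), except with probability $\delta_0$,
$$\langle\widehat M_H,X^\star\rangle\ge(1-\eta)\mathcal E_H(X^\star)-\eta h\ge(1-2\eta)h.$$
Thus $X^\star\in\mathcal C$.

By Theorem 4.5 with $t=h$, except with probability $2\delta_0$, every $X\in\mathcal F_k$ satisfies $\langle\widehat M_H,X\rangle\le(1+\eta)\mathcal E_H(X)+3\eta h$. Every $X\in\mathcal C'$ therefore has
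$$\mathcal E_H(X)\ge\frac{1-9\eta}{1+\eta}\,h\ge(1-\gamma)h.$$

It remains to check that the outputs lie in $\mathcal C'$. This is clear for the empirical minimizers, since $\mathcal C\subseteq\mathcal C'$. For the online iterates, $0\preceq X_i\preceq Y_i$ gives $X_i\in\mathcal F_k$. Moreover, $X_i\succeq(1-2\eta)Y_i-2\eta hI$ and $\operatorname{tr}\widehat M_H\le1$ give
$$\langle\widehat M_H,X_i\rangle\ge(1-2\eta)^2h-2\eta h\ge(1-6\eta)h.$$
Hence $\bar X\in\mathcal C'$, and Step 3 of Algorithm 2 is well defined. The ranks of the outputs follow from Lemma 4.3.

From now on we condition on a harmful sample for which these two events hold.

### C.2 Leakage of the Empirical Minimizers

Let $X$ be the output of Algorithm 1, or of the first branch of Algorithm 2. The benchmark is feasible, so $\langle\widehat M_B,X\rangle\le\langle\widehat M_B,X^\star\rangle$. Fix $\beta\in(0,1/5]$ and $t\in(0,b]$. Apply (3) to $X^\star$, and Theorem 4.5 with sign $-1$, both with parameter $\beta$. Except with probability $3\delta_0$,
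$$(1-\beta)\mathcal E_B(X)\le(1+3\beta)b+\frac{2kL(t)+4\ell}{\beta m}.$$
Since $(1+3\beta)/(1-\beta)\le1+5\beta$, this yields
$$\mathcal E_B(X)\le(1+5\beta)b+\frac{C\Gamma(t)}{\beta m}.$$

For part (a), take $t=b$ and $\beta=\min\{1/5,\sqrt{\Gamma(b)/(mb)}\}$. For the first branch of part (b), take $t=\min\{b,h\}$ and $\beta=\eta$. In that branch $d/k\le1/h$, so $\Gamma(t)=\Gamma(h)$.

We now show that $\widehat P$ is a contrastive eigenprojector. Consider the convex set
$$\bigl\{(\langle\widehat M_H,X\rangle,\langle\widehat M_B,X\rangle):X\in\mathcal F_k,\ \operatorname{tr}X=k\bigr\}.$$
By optimality of $\widehat P$, this set misses the open quadrant of points with larger first coordinate and smaller second coordinate than those of $\widehat P$. A separating line passes through the corner of the quadrant and has normal $(\lambda,-(1-\lambda))$ for some $\lambda\in[0,1]$. Hence $\widehat P$ maximizes $\langle\widehat S_\lambda,X\rangle$ among rank-$k$ projectors, so it is a top-$k$ eigenprojector. This proves (a).

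### C.3 Regret after Thresholding

The function $\Psi$ is convex and differentiable near the positive semidefinite cone, with gradient $\log(I+Y/h)$. Writing $A=Y+hI$ and $A_0=Y_0+hI$, its Bregman divergence is
$$D(Y,Y_0)=\operatorname{tr}(A\log A-A\log A_0-A+A_0).$$

**Lemma C.1 (Thresholded step).** For $Y,Y_0\succeq0$, $0\preceq Z\preceq I$ and $0<\eta<1/2$,
$$\eta\langle Z,Y\rangle+D(Y,Y_0)\ge\eta\,\bigl\langle Z,\bigl((1-2\eta)Y_0-2\eta hI\bigr)_+\bigr\rangle.$$

*Proof.* Work in a basis in which $Y_0=\operatorname{diag}(y_i)$. Let $\mathcal I=\{i:(1-2\eta)y_i>2\eta h\}$, and let $Q$ project onto the coordinates outside $\mathcal I$. Delete that diagonal block of $Z$ by setting $Z^\circ=Z-QZQ$. Then $-I\preceq Z^\circ\preceq Z\preceq I$. Since $Y\succeq0$, we have $\langle Z,Y\rangle\ge\langle Z^\circ,Y\rangle$.

Apply Klein's inequality with $A'=\exp(\log A_0-\eta Z^\circ)$, then Golden–Thompson, then $e^{-x}\le1-x+x^2$ on $[-1,1]$:
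$$\begin{aligned}\eta\langle Z^\circ,A\rangle+D(Y,Y_0)&\ge\operatorname{tr}A_0-\operatorname{tr}A'\\&\ge\langle A_0,I-e^{-\eta Z^\circ}\rangle\\&\ge\eta\langle Z^\circ,A_0\rangle-\eta^2\langle(Z^\circ)^2,A_0\rangle.\end{aligned}$$
Subtracting $\eta h\operatorname{tr}Z^\circ$ from both sides gives
$$\eta\langle Z,Y\rangle+D(Y,Y_0)\ge\eta\sum_{i\in\mathcal I}y_iZ_{ii}-\eta^2\sum_{i,j}(y_i+h)(Z^\circ_{ij})^2.$$

In the double sum, a nonzero term with $i\notin\mathcal I$ must have $j\in\mathcal I$, and then $y_i\le y_j$. Such a term is at most the term with $i$ and $j$ exchanged. The double sum is therefore at most
$$2\sum_{i\in\mathcal I}(y_i+h)(Z^2)_{ii}\le2\sum_{i\in\mathcal I}(y_i+h)Z_{ii}.$$
What remains is $\eta\sum_{i\in\mathcal I}\bigl((1-2\eta)y_i-2\eta h\bigr)Z_{ii}$, which is the claimed bound. ∎

Now assume $d/k>1/h$, and let $F_i(Y)=\Psi(Y)+\eta\sum_{j\le i}\langle Z_j,Y\rangle$. First-order optimality of $Y_i$ gives $F_{i-1}(Y)\ge F_{i-1}(Y_i)+D(Y,Y_i)$ for all $Y\in\mathcal C$. By Lemma C.1,
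$$\min_{\mathcal C}F_i\ge\min_{\mathcal C}F_{i-1}+\eta\langle Z_i,X_i\rangle.$$
The scalar function defining $\Psi$ vanishes at zero, and its derivative on $[0,1]$ lies between $0$ and $\log(1+1/h)$. So $0\le\Psi\le kL(h)$ on $\mathcal F_k$. Summing over $i$ and comparing with $X^\star\in\mathcal C$ gives
$$\sum_i\langle Z_i,X_i\rangle\le\sum_i\langle Z_i,X^\star\rangle+\frac{kL(h)}\eta.\tag{6}$$

The matrix $X_i$ is determined before $Z_i$ is observed. We may thus apply (3) to each of the two sums in (6). Except with probability $2\delta_0$,
$$(1-\eta)\mathcal E_B(\bar X)\le(1+\eta)b+\frac{kL(h)+2\ell}{\eta m_0}.\tag{7}$$

### C.4 Rounding to Rank $k$

Condition also on the first half of the benign sample, which fixes the weights $w_j$ and the matrices $V_j$. Put
$$f_j=\sum_i\langle Z'_i,V_j\rangle,\qquad\Xi=\sum_jw_je^{-\eta f_j}.$$
Algorithm 2 selects $V_j$ with probability $w_je^{-\eta f_j}/\Xi$. Taking expectations over the second half and this draw, and using (2),
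$$\mathbb E\Bigl[\Xi\,e^{(\eta-\eta^2)m_0\mathcal E_B(\widehat X)}\Bigr]=\sum_jw_j\,e^{(\eta-\eta^2)m_0\mathcal E_B(V_j)}\,\mathbb Ee^{-\eta f_j}\le1.$$
By Markov's inequality and then Jensen's, except with probability $\delta_0$,
$$(\eta-\eta^2)m_0\,\mathcal E_B(\widehat X)\le-\log\Xi+\ell\le\eta\sum_i\langle Z'_i,\bar X\rangle+\ell.$$
Applying (3) to the last sum gives, with a further failure probability $\delta_0$,
$$(1-\eta)\mathcal E_B(\widehat X)\le(1+\eta)\mathcal E_B(\bar X)+\frac{2\ell}{\eta m_0}.\tag{8}$$

For $\eta\le1/10$ we have $(1+\eta)^2/(1-\eta)^2\le1+5\eta=1+\gamma/2$. Also $m_0\ge m/3$. Combining (7) and (8) proves the leakage bound in (b). The total failure probability is at most $7\delta_0=\delta$. ∎

## D Proof of Theorem 4.7

All three bounds reduce to finding one hidden coordinate in each of $k$ blocks.

### D.1 Hidden Coordinates

Let $N\ge2$. Take orthonormal vectors $e_{ij}$ for $(i,j)\in[k]\times[N]$, and possibly one more vector $e_0$. Fix distinct $u,v>0$.

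For $\vartheta\in[N]^k$, the distribution $\mathsf P_\vartheta$ gives mass $u$ to each hidden vector $e_{i\vartheta_i}$ and mass $v$ to each other listed vector. The reference distribution $\mathsf Q$ gives mass $v$ to every listed vector. Both put their remaining mass on the zero vector, and we assume this mass is at least $1/4$. For $X\in\mathcal F_k$, define
$$\rho=\frac1k\sum_{i\le k}e_{i\vartheta_i}^\top Xe_{i\vartheta_i}.$$

**Lemma D.1.** Let $\delta\le1/10$. Suppose a procedure using $r$ samples from $\mathsf P_\vartheta$ achieves $\rho\ge3/4$ with probability at least $1-\delta$, for every $\vartheta$. Then
$$r\ge\frac{\min\{u,v\}}{250\,k(u-v)^2}\bigl(k\log N+\log(1/\delta)\bigr).$$

*Proof.* Draw $\vartheta$ uniformly. Let $a\ge1-\delta$ be the probability that $\rho\ge3/4$. Let $q$ be the probability of the same event when the samples come from $\mathsf Q$ instead.

Under $\mathsf Q$, the output $X$ is independent of $\vartheta$. Given $X$, the $k$ summands of $k\rho$ are independent and lie in $[0,1]$. Their means $\mu_i$ sum to at most $k/N$, so Markov's inequality gives $q\le2/3$. By convexity and the AM–GM inequality,
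$$\mathbb E\bigl[N^{k\rho}\mid X\bigr]\le\prod_i\bigl(1+(N-1)\mu_i\bigr)\le(2-1/N)^k.$$
Since $2-1/N\le N^{0.65}$ for integers $N\ge2$, we also get $q\le N^{-k/10}$.

Let $\mathsf J$ be the sum of the two Kullback–Leibler divergences between a pair of distributions. Using $(x-y)\log(x/y)\le(x-y)^2/\min\{x,y\}$ and $k\min\{u,v\}\le1$,
$$\mathsf J(\mathsf P_\vartheta,\mathsf Q)\le\frac{k(u-v)^2}{\min\{u,v\}}+4k^2(u-v)^2\le\frac{5k(u-v)^2}{\min\{u,v\}}.$$
Additivity over samples and the data-processing inequality now give
$$\frac{5rk(u-v)^2}{\min\{u,v\}}\ge(a-q)\log\frac{a(1-q)}{(1-a)q}\ge\frac15\Bigl(\frac k{10}\log N+\log\frac{0.3}\delta\Bigr).$$
Finally, $\log(0.3/\delta)\ge\frac1{10}\log(1/\delta)$ for $\delta\le1/10$. ∎

### D.2 The Three Constructions

Put $\kappa=10\gamma\le1/2$. For $t\le1/8$, let
$$N(t)=\Bigl\lfloor\min\Bigl\{\frac{d-1}k,\frac1{4t}\Bigr\}\Bigr\rfloor\ge2.$$
Then $kN(t)+1\le d$ and $\min\{d/k,1/t\}\le8N(t)$. It follows that $L(t)\le6\log N(t)$.

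In each construction only one of the two distributions depends on $\vartheta$. Samples from the other can be treated as internal randomness of the procedure.

*Harmful samples.* Take $N=N(h)$, with no $e_0$. The harmful distribution is $\mathsf P_\vartheta$ with $u=h/k$ and $v=(1-\kappa)h/k$. Benign activations are zero. The nonzero vectors have total mass at most $Nh\le1/4$.

The projector onto the hidden vectors attains $(h,b)$. Any $X\in\mathcal F_k$ has $\mathcal E_H(X)\le h(1-\kappa+\kappa\rho)$, so success forces $\rho\ge1-\gamma/\kappa=9/10$. Lemma D.1 gives $n\ge c\,\Gamma(h)/(\gamma^2h)$.

*Benign samples, arbitrary output.* Take $N=N(h)$, with no $e_0$. The harmful distribution gives mass $h/k$ to every $e_{ij}$ and the rest to zero. The benign distribution is $\mathsf P_\vartheta$ with $u=b/k$ and $v=(1+\kappa)b/k$. Its nonzero vectors have total mass at most $3/8$, under both $\mathsf P_\vartheta$ and $\mathsf Q$.

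The projector onto the hidden vectors again attains $(h,b)$. For any output $X$,
$$\mathcal E_H(X)=h\,\frac{\operatorname{tr}X}k,\qquad\mathcal E_B(X)=b\Bigl((1+\kappa)\frac{\operatorname{tr}X}k-\kappa\rho\Bigr).$$
Success forces $\operatorname{tr}X\ge(1-\gamma)k$, and then $\rho\ge1-\gamma-2\gamma/\kappa\ge3/4$. Lemma D.1 gives $m\ge c\,\Gamma(h)/(\gamma^2b)$.

*Benign samples, output of trace $k$.* Take $N=N(b)$ and include $e_0$, so that the dimension is exactly $kN+1$. Every harmful activation equals $e_0$. The benign distribution is $\mathsf P_\vartheta$ with
$$u=\frac b{k+\kappa h},\qquad v=(1+\kappa)u.$$
The nonzero vectors have total mass at most $\frac32(N+1)b\le9/16$, under both $\mathsf P_\vartheta$ and $\mathsf Q$.

Consider the projector onto the span of $\sqrt h\,e_0+\sqrt{1-h}\,e_{1\vartheta_1}$ and the other $k-1$ hidden vectors. Its coverage is $h$, and its leakage is $u(k+\kappa h)=b$.

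An output of trace $k$ has leakage $uk(1+\kappa-\kappa\rho)$. If this is at most $(1+\gamma)b$, then
$$\rho\ge1-\frac\gamma\kappa-\frac{(1+\gamma)h}k\ge0.9-\frac{1.05}8>\frac34.$$
Since $ku\le b$, Lemma D.1 gives $m\ge c\,\Gamma(b)/(\gamma^2b)$. ∎
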